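# At Long Horizons, Linear Transformers Provably Learn In-Context SARSA Only Half of the Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear self-attention block can compute the SARSA update, and training it to imitate SARSA converges when it starts near that solution. We determine what happens from random initialization. On contiguous trajectories, the imitation loss has a second manifold of local minima, which we call the *twin* of SARSA. The twin reproduces SARSA's bootstrapping, but repays each reward one step after receiving it. For random MDPs with high-dimensional random features and a small exploration rate, we prove that gradient flow from small Gaussian initialization converges to SARSA with probability $1/2$ and to the twin with probability $1/2$ in the long-horizon limit. The training loss vanishes in this limit for both outcomes. Yet on a two-state MDP where SARSA finds the optimal policy, the learned twin either ignores the rewards or finds the worst policy. Training on single transitions removes the failure and recovers SARSA with probability tending to one.

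## 1 Introduction

In-context learning lets a frozen model solve a new task from the data in its prompt (Brown et al., 2020). For linear regression the mechanism is well understood. A linear-attention block can perform a gradient step (von Oswald et al., 2023), and suitably initialized training reaches a global minimum (Zhang et al., 2024).

In-context reinforcement learning (ICRL) asks the same of models whose prompt is a trajectory (Laskin et al., 2023; Wang et al., 2025a). Liang and Lai (2026) show that one linear-attention block can execute SARSA. They train the block to imitate the SARSA update, prove local exponential convergence under richness conditions on the tasks, and leave the global landscape open. The later guarantee for Q-learning is also local (Mo et al., 2026). This leaves the question:

> *Does training from random initialization find the policy-improvement algorithm it is asked to imitate? If not, what does it find?*

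We answer it for long horizons. On a trajectory, each token's successor feature is the next token's current feature. Summation by parts can therefore move the temporal difference from the attention score into the value map. This barely changes the loss, but it changes the reward being optimized. As the horizon grows, the exchange becomes a symmetry of the dominant training dynamics, and the initialization selects between the two algorithms by a fair coin.

Our contributions are the following.

- **A second attractor.** For every bounded task distribution with a density, long windows and small rewards create spurious local minima whose loss is arbitrarily small (Theorem 3.1).
- **Global training dynamics.** For a class of random tasks that includes the generator of Liang and Lai, each of the two outcomes has limiting probability $1/2$ (Theorem 3.2). These tasks satisfy their richness conditions. The analysis covers full parameter matrices and on-policy Markov data.
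- **Failure of policy improvement.** The trained twin can drive the agent to the worst policy, even with tabular features (Theorem 3.3).
- **A remedy.** With windows of length one, the same training procedure converges to SARSA with probability tending to one (Theorem 3.4).

**Additional related work:** Appendix A discusses earlier results and the ideas we borrow.

## 2 Preliminaries

### 2.1 Transformer architecture

We use the block of Liang and Lai (2026). Its prompt $\mathbf H$ has columns $(x_i;0)$ for $0\le i<n$ and a last column $(0;\tilde w)$. Here $x_i\in\mathbb R^{2d+1}$, $\tilde w=(1;w)$ and $w\in\mathbb R^d$. The output consists of the last $d$ entries of the last column of $\mathbf H+\frac1n\mathbf V\mathbf H\mathbf H^\top\mathbf P\mathbf H$.

As in their analysis, the lower-right blocks of $\mathbf V$ and $\mathbf P$ start at zero. These blocks remain zero under gradient flow (their Proposition 3.1), and the output is then $w+F_\theta$ (their Lemma C.1), where

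$$F_\theta=V\hat\Sigma P\tilde w,\qquad \hat\Sigma=\frac1n\sum_{i=0}^{n-1}x_ix_i^\top .$$

The effective parameter is $\theta=(V,P)\in\mathbb R^{d\times(2d+1)}\times\mathbb R^{(2d+1)\times(d+1)}$. All points of its *orbit* $\{(c^{-1}V,cP):c\ne0\}$ compute the same function.

### 2.2 Markov decision process

The state and action sets are finite, with $|\mathcal S|\ge3$ and $|\mathcal A|\ge2$ during training, and $d\ge2$. A task consists of a transition kernel $p$, a reward table $\rho(a,s')$, a feature matrix $\Phi$ with rows $\phi(s,a)^\top$, a weight $w$ and an initial state $s_0$.

Actions are $\epsilon$-greedy for $Q=\Phi w$, with $\epsilon\in(0,1]$. They generate a window of pairs $y_i=(s_i,a_i)$, $0\le i\le n$. The rewards are $r_{i+1}=\beta\rho_{i+1}$, where $\rho_{i+1}=\rho(a_i,s_{i+1})$ and $\beta>0$ is a scale. The discount is $\gamma\in(0,1)$. The usual normalization $\beta=1-\gamma$ keeps discounted returns bounded as $\gamma\to1$.

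### 2.3 SARSA

Write $\phi_i=\phi(y_i)$, $Q_i=w^\top\phi_i$ and $x_i=(\phi_i;\gamma\phi_{i+1};r_{i+1})$. For a fixed step size $\alpha\in(0,1]$, the batch SARSA increment is

$$F^\star=\frac\alpha n\sum_{i=0}^{n-1}\phi_i\,(r_{i+1}+\gamma Q_{i+1}-Q_i).$$

Each training window comes from a fresh task. We study

$$L(\theta)=\tfrac12\mathbb E\|F_\theta-F^\star\|^2,\qquad \dot\theta=-\nabla L(\theta). \tag{1}$$

Let $\mathfrak M^\star$ be the orbit of the SARSA parameters, given by $V^\star=\alpha[I,0,0]$ and $P^\star\tilde w=(-w;w;1)$.

## 3 Main Results

Section 3.1 constructs the twin, and Section 3.2 determines how often training finds it. Section 3.3 studies its behavior in closed loop. Section 3.4 gives the remedy.

### 3.1 SARSA has a twin

The block can compute every update of the form

$$\frac\alpha n\sum_{i=0}^{n-1}(v_0\phi_i+v_1\phi_{i+1})\,(k_0Q_i+k_1Q_{i+1}+g\,r_{i+1}). \tag{2}$$

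SARSA has $v=(1,0)$, $k=(-1,\gamma)$ and $g=1$. A *twin* has $v=(\gamma,-1)$, $k=(0,1)$ and any $g$. Their reward-free parts agree up to a boundary term:

$$\sum_{i=0}^{n-1}(\gamma\phi_i-\phi_{i+1})Q_{i+1}=\sum_{i=0}^{n-1}\phi_i(\gamma Q_{i+1}-Q_i)+\phi_0Q_0-\phi_nQ_n. \tag{3}$$

Up to boundary terms, a twin is therefore SARSA with $r_{i+1}$ replaced by $g(\gamma r_{i+1}-r_i)$. The discounted sum of these modified rewards telescopes.

**Proposition 3.1 (The twin cancels state rewards).** *Run a twin in closed loop with one-hot features. For any $\Psi:\mathcal S\to\mathbb R$, the following runs have the same law of states and actions:*

1. *rewards $r(a,s')+\Psi(s')$ and initial table $Q(s,a)$;*
2. *rewards $r(a,s')$ and initial table $Q(s,a)+g\Psi(s)$.*

*Proof.* Tables differing by $g\Psi(s)$ have the same $\epsilon$-greedy policy. On a common window, the factor $Q_{i+1}+gr_{i+1}$ is the same in both runs. The increments therefore agree, and the claim follows by induction. ∎

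Thus a reward for reaching a goal state acts only as an action-independent shift of the initial table. Nevertheless, the twin attracts training.

**Assumption 1 (Non-degenerate tasks).** The task law does not depend on $(\gamma,\beta,n)$. The tuple $(p,\rho,\Phi,w)$ is bounded and has a joint density, with the rows of $p$ parametrized on their simplices.

**Theorem 3.1 (A second attracting manifold).** *Under Assumption 1, fix $\gamma_0\in(0,1)$. There are $h_0,C>0$ such that, whenever $\gamma\in[\gamma_0,1)$ and $\beta+1/n\le h_0$, the loss has an orbit $\mathfrak M^\dagger$ of local minima with*

$$0<L|_{\mathfrak M^\dagger}\le C(\beta+1/n)^2L(0).$$

*Gradient flow started in a neighborhood of $\mathfrak M^\dagger$ converges exponentially to a point of $\mathfrak M^\dagger$. On training prompts, the resulting update is within $C(\beta+1/n)$ of the twin with $g=0$.*

The proof is in Appendix D.

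### 3.2 Training dynamics from random initialization

**Assumption 2 (Random task family).** The variables $p,\rho,\Phi,w,s_0$ are independent, with laws that do not depend on $(\gamma,\beta,n)$, and:

1. **Transitions.** The law of $p$ has a density and is invariant under permuting the actions at any one state.
2. **Rewards.** The table $\rho$ is bounded, has a density, and has the same law as $-\rho$.
3. **Features.** The entries of $\Phi$ and $w$ are i.i.d. from a fixed symmetric density with bounded support.

Dirichlet transitions with uniform rewards, features and weights, as used by Liang and Lai, satisfy this assumption. Appendix H shows that it implies their richness conditions.

**Theorem 3.2 (SARSA is learned with probability one half).** *Under Assumption 2, there are $\epsilon_0>0$ and $d_0\ge4$ such that the following holds for every fixed $\epsilon\in(0,\epsilon_0]$ and $d\ge d_0$. Initialize all entries of $\theta$ independently from $N(0,\sigma^2)$. Along any sequence with*

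$$\max\{1-\gamma,\ \beta,\ 1/n\}\le\sigma\to0,$$

*the flow (1) satisfies*

$$\Pr\Big[\lim_{t\to\infty}\theta(t)\in\mathfrak M^\star\Big]\to\frac12,\qquad \Pr\Big[\lim_{t\to\infty}\theta(t)\in\mathfrak M^\dagger\Big]\to\frac12 .$$

*Moreover, the points of $\mathfrak M^\dagger$ compute exactly an update of the form (2), with*

$$k_1=1,\qquad |v_0-\gamma|+|v_1+1|+|k_0|\le C(\beta^2+1/n). \tag{4}$$

Training time tends to infinity first, so longer training does not help. This happens although the teacher is exactly representable and $\mathfrak M^\star$ is the entire set of global minima.

The proof, in Appendix E, has three parts. First, for a time of order $\log(1/\sigma)$, the matrices follow a system of two vectors $z_+,z_-\in\mathbb R^2$. Second, the orientation of this pair is set by the initialization and survives every saddle the flow approaches. Third, the two orientations lead to the two basins, which the flow cannot leave.

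### 3.3 The learned twin can select the worst policy

For $\varsigma\in\{\pm1\}$ and $\eta\in(0,1/2]$, let $\mathcal M_\varsigma$ have states and actions in $\{\pm1\}$, with

$$p(s'\mid s,a)=\frac{1+\eta as'}2,\qquad r(a,s')=\varsigma a-\frac{2s'}{\eta}.$$

The expected reward is $(\varsigma-2)a$. Always playing $-1$ is optimal, and always playing $+1$ minimizes the return.

We deploy the frozen block with one-hot features and its training values of $\gamma,\epsilon,n$. Each output defines the $\epsilon$-greedy policy for the next window.

**Theorem 3.3 (Closed-loop failure).** *In the setting of Theorem 3.2, there are $\eta,C>0$ such that the following holds when $1-\gamma$ is small, $\beta\le1-\gamma$ and $n\ge(1-\gamma)^{-3}$. Start from any table $Q$.*

1. *On either $\mathcal M_\varsigma$, a block in $\mathfrak M^\star$ satisfies*
$$\liminf_{t\to\infty}\Pr[\text{the greedy policy after }t\text{ updates is optimal}]\ge1-C\sqrt{1-\gamma}.$$
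2. *A block in $\mathfrak M^\dagger$ either has $g=0$ and never reads the rewards, or satisfies, on $\mathcal M_{\operatorname{sign}g}$,*
$$\liminf_{t\to\infty}\Pr[\text{the greedy policy after }t\text{ updates is the worst policy}]\ge1-C\sqrt{1-\gamma}.$$

The twin cancels the term $-2s'/\eta$ and responds only to the smaller action term. Appendix F proves that this persists under the errors in (4) and under sampling noise.

### 3.4 Single transitions restore global convergence

Identity (3) is harmful only when its boundary term is negligible. This suggests training on short windows.

**Theorem 3.4 (Convergence to SARSA).** *The constants $\epsilon_0,d_0$ in Theorem 3.2 can be chosen so that the following also holds. Train with $n=1$ from the same initialization. Along any sequence with $\max\{1-\gamma,\beta\}\le\sigma\to0$,*

$$\Pr\Big[\lim_{t\to\infty}\theta(t)\in\mathfrak M^\star\Big]\to1 .$$

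The proof is in Appendix G. Since $\mathfrak M^\star$ does not depend on $n$, the trained block computes SARSA exactly on windows of every length.

## 4 Conclusion

Representability, rich training tasks and nearly zero imitation loss together do not guarantee in-context policy improvement. At long horizons, the SARSA update has two almost equivalent factorizations into a value map and an attention score. Training chooses each with limiting probability one half, and one of them cancels state rewards. Training on single transitions breaks the tie.

### 4.1 Limitations

We treat one linear head, population gradient flow and one window per task. Theorems 3.2 and 3.4 are asymptotic, and we have not estimated $\epsilon_0$ or $d_0$. Theorem 3.2 makes no claim when $\sigma$ is much smaller than $1-\gamma$. It does not contradict the experiments of Liang and Lai, which use windows of length 20, many windows per task and Adam. We report no experiments.

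## A Additional Related Works

**In-context reinforcement learning.** Wang et al. (2025a) place TD parameters in an invariant set of pretraining. Wang et al. (2025b) and Xie et al. (2026a,b) show that such parameters minimize pretraining losses in suitable limits. Zhao et al. (2026) prove global convergence for a strongly convex auxiliary objective with the value matrix frozen. Here both factors are trained, which is what allows the twin to appear. The model, the loss and local convergence to SARSA are due to Liang and Lai (2026).

**Reward shaping.** The twin's modified reward is a potential difference (Ng et al., 1999), in the look-back form of Wiewiora et al. (2003). Proposition 3.1 adapts the equivalence between shaping and initialization of Wiewiora (2003). Our contribution is that imitation training produces this transformation.

**Training dynamics.** Initialization-dependent outcomes are known for convolutional teachers (Du et al., 2018b) and for next-token prediction on Markov chains (Makkuva et al., 2024). Non-unique factorizations of filters are studied by Kohn et al. (2022). Our proofs use conservation of balancedness (Du et al., 2018a), alignment from small initialization (Li et al., 2021), sum and difference coordinates (Ye and Du, 2021), and the relation between TD and Dirichlet forms (Ollivier, 2018).

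## B Supporting Lemmas

In the training proofs we take $\alpha=1$. Replacing $\theta$ by $\theta/\sqrt\alpha$ only rescales time and the initialization by constants. We write $\theta(0)=\sigma\theta_0$, with $\theta_0$ an isotropic Gaussian. Constants may depend on $d$, $\epsilon$, the task law and, in pathwise statements, $\theta_0$, unless stated otherwise.

**Rescaled coordinates.** Let $\xi_i=(\phi_i;\phi_{i+1};\rho_{i+1})$, $\Sigma=\frac1n\sum_i\xi_i\xi_i^\top$ and $\Lambda=\operatorname{diag}(I,\gamma I,\beta)$. In the coordinates $\tilde\theta=(\tilde V,\tilde P)=(V\Lambda,\Lambda P)$, the loss is

$$\tilde L(\tilde\theta)=\tfrac12\mathbb E\|\tilde V\Sigma\tilde P\tilde w-\tilde V^\star\Sigma\tilde P^\star\tilde w\|^2 .$$

SARSA and the twin with $g=0$ are

$$\tilde V^\star=[I,0,0],\quad \tilde P^\star\tilde w=(-w;\gamma w;\beta),\qquad \tilde V^\dagger=[\gamma I,-I,0],\quad \tilde P^\dagger\tilde w=(0;w;0).$$

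The polynomial $\tilde L$ is also defined for $\gamma=1$, for $\beta=0$ and for $n=\infty$, where $\Sigma$ is the stationary mean given the task. Since $p>0$ almost surely, the ergodic theorem and bounded convergence make its coefficients continuous in $\tau=(\gamma,\beta,1/n)$.

Call a zero $(\tilde V,\tilde P)$ of $\tilde L$ *non-degenerate* if

$$W\Sigma\tilde P\tilde w+\tilde V\Sigma U\tilde w=0\quad\text{almost surely} \tag{5}$$

forces $(W,U)\in\mathbb R\,(\tilde V,-\tilde P)$.

**Lemma B.1 (Non-degeneracy).** *Let Assumption 1 hold, with $\gamma\in(0,1]$ and $\beta\ge0$.*

1. *If $n<\infty$, the zero set of $\tilde L$ is the orbit of $\tilde\theta^\star$, and $\tilde\theta^\star$ is non-degenerate.*
2. *If $n=\infty$ and $\beta=0$, then $\tilde\theta^\star$ and $\tilde\theta^\dagger$ are non-degenerate zeros, and $\tilde L(0)>0$.*

**Lemma B.2 (Trapping).** *Let $\tilde\theta^\circ$ be one of these non-degenerate zeros, at $\tau=\tau^\circ$. There are a closed ball $B$ around $\tilde\theta^\circ$ in the hyperplane $\langle\tilde P,\tilde P^\circ\rangle=\|\tilde P^\circ\|_F^2$, and an open set $\mathcal U$ containing the orbit of $\tilde\theta^\circ$, with the following properties for all $\tau$ near $\tau^\circ$.*

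1. *The restriction $\tilde L|_B$ is uniformly strongly convex and has an interior minimizer.*
2. *If $\beta>0$ and $\tilde\theta(0)\in\mathcal U$, the flow (1) converges exponentially to a point in the orbit of that minimizer.*

**Scalar coordinates.** Now suppose Assumption 2 holds. Let $\hat J=\frac1n\sum_i\mathbf 1_{y_i}\mathbf 1_{y_{i+1}}^\top$ and $\hat M=\operatorname{diag}(\hat J\mathbf 1)$, where $\mathbf 1_y$ is a coordinate vector. The feature blocks of $\Sigma$ are $\Phi^\top\mathsf S_{jl}\Phi$, with

$$\mathsf S_{00}=\hat M,\qquad \mathsf S_{01}=\mathsf S_{10}^\top=\hat J,\qquad \mathsf S_{11}=\operatorname{diag}(\hat J^\top\mathbf 1)=\hat M+O(1/n).$$

Let $L^\circ$ be $d^{-2}L$ evaluated at $\gamma=1$, $\beta=0$. For Theorem 3.2, but not for Theorem 3.4, also replace $\mathsf S_{11}$ by $\hat M$. Use the norm $\|\theta\|^2=(\|V\|_F^2+\|P\|_F^2)/d$, and the inner product $\langle Y,Y'\rangle=d^{-2}\mathbb E[Y^\top Y']$ on random outputs.

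The nonconstant terms of both losses have degree two or four, and their coefficients differ by $O(\sigma)$. After a constant time change, the flow therefore satisfies, on bounded sets,

$$\dot\theta=-\nabla L^\circ(\theta)+O(\sigma\|\theta\|). \tag{6}$$

Identify $z=(v,k)\in\mathbb R^4$ isometrically with $V=[v_0I,v_1I,0]$, $P\tilde w=(k_0w;k_1w;0)$. Decompose $\theta=z+\theta_\perp$ orthogonally. The restriction of $L^\circ$ to this subspace is

$$\ell(z)=\tfrac12\|Z\|^2,\qquad Z=\Phi^\top\mathsf A(z)\Phi w,\qquad \mathsf A(z)=\sum_{j,l}v_jk_l\mathsf S_{jl}-(\hat J-\hat M).$$

**Lemma B.3 (Reduction to four dimensions).** *For all $T,R>0$ there is $d_0$, independent of $\epsilon$ and $n$, with the following property. Fix $d\ge d_0$ and $\theta_0$, and suppose that*

$$\big\{\ell\le\ell(0)+1,\ \big||v|^2-|k|^2\big|\le1\big\}\subset\{|z|\le R\}. \tag{7}$$

*Then, for small $\sigma$ and $t\le T\log(1/\sigma)$, we have $|z|\le R$, $\|\theta_\perp\|\le\sigma^{3/4}$, and*

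$$\dot z=-\nabla\ell(z)+e,\qquad |e|\le C\sigma\|\theta\|,$$

$$\tfrac{d}{dt}\ell\le-\tfrac12|\nabla\ell|^2+C\sigma^2,\qquad \big||v|^2-|k|^2\big|\le C\sigma(1+t). \tag{8}$$

**Long windows.** When $\mathsf S_{11}=\hat M$, make the orthogonal change of variables

$$\bar v=\frac{(v_0+v_1,\ v_0-v_1)}{\sqrt2},\qquad \bar k=\frac{(k_0+k_1,\ k_1-k_0)}{\sqrt2},\qquad z_\pm=\frac{\bar v\pm\bar k}{\sqrt2}.$$

Set $X=z_+z_+^\top-z_-z_-^\top=\bar v\bar k^\top+\bar k\bar v^\top$. Note that $2\langle z_+,z_-\rangle=|v|^2-|k|^2$. With $\hat J_{\rm s}$ and $\hat J_{\rm a}$ the symmetric and antisymmetric parts of $\hat J$, define

$$f_1=\Phi^\top(\hat M+\hat J_{\rm s})\Phi w,\qquad f_2=\Phi^\top(\hat M-\hat J_{\rm s})\Phi w,\qquad f_3=\Phi^\top\hat J_{\rm a}\Phi w .$$

Expanding $\mathsf A(z)$ gives $Z=\frac12X_{11}f_1+(1-\frac12X_{22})f_2+(X_{12}-1)f_3$. Hence

$$-\nabla_{z_\pm}\ell=\pm G(X)z_\pm,\qquad G(X)=\begin{pmatrix}-\langle f_1,Z\rangle&-\langle f_3,Z\rangle\\-\langle f_3,Z\rangle&\langle f_2,Z\rangle\end{pmatrix}. \tag{9}$$

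**Lemma B.4 (Scalar landscape).** *There are $R,\nu>0$, independent of $d,n,\epsilon$, such that for large $d,n$ and small $\epsilon$ the Gram matrix of $f_1,f_2,f_3$ is uniformly positive definite, (7) holds, and for symmetric $X$ with $\|X\|_F\le R^2$,*

$$X\succeq0\ \Rightarrow\ \lambda_{\min}(G(X))\le-\nu,\qquad X\preceq0\ \Rightarrow\ \lambda_{\max}(G(X))\ge\nu. \tag{10}$$

*The zeros of $\ell$ form two orbits: SARSA, on which $\det(z_+,z_-)=-1$, and the twin, on which $\det(z_+,z_-)=1$.*

**Lemma B.5 (Cones).** *Let $H$ be symmetric with a simple top eigenvalue $\lambda>0$ and unit eigenvector $u$. For each small $\kappa>0$ there is $\kappa'>0$ with the following property. A nonzero curve $q$ that satisfies $|\dot q-Hq|\le\kappa'|q|$ and starts within angle $\kappa$ of $u$ stays within that angle, and*

$$q^\top Hq\ge\tfrac34\lambda|q|^2,\qquad \lambda/2\le\tfrac d{dt}\log|q|\le2\lambda .$$

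*The constants are locally uniform in $H$.*

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma B.1

**Step 1: Finite windows.** There is a state $s$ such that, for a set of tasks of positive Lebesgue measure, every trajectory starting at $s$ has positive probability. Consider an almost sure identity that is linear in $\Sigma$ and in $\tilde w$. It holds on each such trajectory and, being polynomial, for all $(\rho,\Phi,w)$. Comparing $(y,\dots,y,y)$ with $(y,\dots,y,y')$, where $y'\neq y$, shows that it holds with $\Sigma=\xi\xi^\top$ for every $\xi\in\mathbb R^{2d+1}$.

Fix $w\ne0$. At a zero of $\tilde L$,

$$(\xi^\top\tilde P\tilde w)\tilde V\xi=(\xi^\top\tilde P^\star\tilde w)\tilde V^\star\xi .$$

The right side is not identically zero, so $\tilde P\tilde w\ne0$. Since $\tilde V^\star$ has rank at least two, $\tilde V^\star\xi\ne0$ on a dense subset of every hyperplane. Restricting to $\xi\perp\tilde P\tilde w$ gives $\tilde P\tilde w=c(w)\tilde P^\star\tilde w$. Then $c(w)\tilde V=\tilde V^\star$, so $c$ is constant.

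Similarly, restricting (5) at $\tilde\theta^\star$ to $\xi\perp\tilde P^\star\tilde w$ gives $U\tilde w=c(w)\tilde P^\star\tilde w$, and then $W=-c(w)\tilde V^\star$. This proves part 1.

**Step 2: Infinite windows.** By (3), $\tilde\theta^\dagger$ is a zero. Some deterministic policy is greedy on a set of tasks of positive measure. With its $\epsilon$-greedy version held fixed, (5) is analytic in $(p,\rho,\Phi,w)$ on $\{p>0\}$, so it holds throughout that domain.

Choose $p>0$ with a non-reversible state chain, which is possible since $|\mathcal S|\ge3$. Choose $\rho(a,s')=1\{s'=s^\circ\}$ for some state $s^\circ$. Write $W=[W_0,W_1,W_2]$ and $U=(U_0;U_1;U_2)$ according to the three parts of $\xi$. The terms of (5) of degrees one and two in $\Phi$ vanish separately.

**Step 3: Degree one.** Let $m_j(y)$ be the stationary mean of $\rho_11\{y_j=y\}$, for $j=0,1$. The vector $m_0$ is positive, while $m_1\ne0$ is supported on $s^\circ$. They are therefore linearly independent. For either zero, let $(v,k)$ be its coefficients in (2). Then $m_v=v_0m_0+v_1m_1$ and $m_k=k_0m_0+k_1m_1$ are nonzero, and

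$$W_2\,(m_k^\top\Phi w)+\Phi^\top m_v\,(U_2\tilde w)=0 .$$

Taking $\Phi=m_vu^\top$ with $0\ne u\perp w$ gives $U_2=0$. It follows that $W_2=0$.

**Step 4: Degree two.** Let $J$ be the stationary law of $(y_0,y_1)$, and put $M=\operatorname{diag}(J\mathbf 1)$, $S_0=\Phi^\top M\Phi$ and $S_1=\Phi^\top J\Phi$. Suppose $\langle A_0,S_0\rangle+\langle A_1,S_1\rangle=0$ for all $\Phi$, with $A_0$ symmetric. Then

$$2M\otimes A_0+J\otimes A_1+J^\top\otimes A_1^\top=0.$$

Since $J>0$ and $J\ne J^\top$, the matrices $M,J,J^\top$ are linearly independent, so $A_0=A_1=0$. In any linear identity, we may therefore take $S_0$ to be an arbitrary symmetric matrix and $S_1$ an arbitrary matrix.

At the twin, (5) reads

$$W_0S_1w+W_1S_0w+(\gamma S_0-S_1^\top)U_0\tilde w+(\gamma S_1-S_0)U_1\tilde w=0 .$$

Take $S_0=0$ and $S_1=u'u^\top$ with $u'$ arbitrary. This gives

$$(u^\top w)W_0-u(U_0\tilde w)^\top+\gamma(u^\top U_1\tilde w)I=0 .$$

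For $0\ne u\perp w$, comparing ranks gives $U_0\tilde w=0$. Thus $U_0=0$, and then $W_0=c\gamma I$ and $U_1\tilde w=-cw$ for a constant $c$. Taking $(S_0,S_1)=(I,0)$ gives $W_1=-cI$, as required.

At SARSA, (5) reads

$$W_0(\gamma S_1-S_0)w+W_1(\gamma S_0-S_1^\top)w+S_0U_0\tilde w+S_1U_1\tilde w=0 .$$

The same substitution gives $\gamma(u^\top w)W_0-W_1uw^\top+(u^\top U_1\tilde w)I=0$. Comparing ranks for $0\neq w\perp u$ gives $W_1=0$. Then $W_0=cI$ and $U_1\tilde w=-c\gamma w$, and $(S_0,S_1)=(I,0)$ gives $U_0\tilde w=cw$.

Finally, $(\gamma S_1-S_0)w$ does not vanish identically, so $\tilde L(0)>0$. ∎

### C.2 Proof of Lemma B.2

The Hessian at $\tilde\theta^\circ$ is positive semidefinite, and its kernel is the scaling direction. That direction is transversal to the hyperplane. By continuity, $\tilde L$ is uniformly strongly convex on a small ball $B$ for $\tau$ near $\tau^\circ$. There is also a smaller open ball $B'$ with $\sup_{B'}\tilde L<\min_{\partial B}\tilde L$ for all such $\tau$. This proves part 1.

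Put $c=\langle\tilde P,\tilde P^\circ\rangle/\|\tilde P^\circ\|_F^2$ and $\Pi(\tilde\theta)=(c\tilde V,\tilde P/c)$. Let $\mathcal U=\{c\neq0,\ \Pi\in B'\}$. The map $\Pi$ preserves the loss.

Scale invariance of $L$ implies that (1) conserves $\|V\|_F^2-\|P\|_F^2$. While $\Pi\in B$, both components of $\Pi$ are bounded above and away from zero. Since $\Lambda$ is invertible, conservation keeps $c$ in a compact subset of $\mathbb R\setminus\{0\}$. The loss decreases, so $\Pi$ never reaches $\partial B$.

Strong convexity now gives $\|\nabla L\|^2\ge\mu(L-L_{\min})$ along the trajectory, for some $\mu>0$, where $L_{\min}=\min_B\tilde L$. Hence $L-L_{\min}$ decays exponentially. The bound $\|\dot\theta\|\le-2\mu^{-1/2}\frac d{dt}\sqrt{L-L_{\min}}$ gives exponential convergence of $\theta$. ∎

### C.3 Proof of Lemma B.3

**Step 1: Symmetry.** For a signed permutation matrix $O$, the map $(\Phi,w)\mapsto(\Phi O^\top,Ow)$ preserves the task law and the table $Q$. The losses are therefore invariant under

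$$V\mapsto OV\operatorname{diag}(O,O,1)^\top,\qquad P\mapsto\operatorname{diag}(O,O,1)\,P\operatorname{diag}(1,O)^\top .$$

The fixed space consists of the four coordinates $z$ and the entry of $P$ that pairs the reward with the constant $1$. That entry does not appear in $L^\circ$. Hence $\nabla L^\circ$ is tangent to the $z$-subspace, and the Hessian there is block diagonal. Taylor expansion of (6) gives, on bounded sets,

$$|e|\le C(\|\theta_\perp\|^2+\sigma)\|\theta\|. \tag{11}$$

**Step 2: Transverse growth.** The residual of $L^\circ$ is $Z+Y_1+Y_2$, where $Y_j$ has degree $j$ in $\theta_\perp=(W,U)$. Step 1 gives $\langle Z,Y_1\rangle=0$. Completing the square in $Y_1$,

$$-\langle\nabla L^\circ(\theta),\theta_\perp\rangle=-\langle Z+Y_1+Y_2,\ Y_1+2Y_2\rangle\le2|\langle Z,Y_2\rangle|+\tfrac14\|Y_2\|^2 .$$

The inner product on the right is

$$\langle Z,Y_2\rangle=d^{-2}\sum_{j,l\in\{0,1\}}\mathbb E\big[(\Phi w)^\top\mathsf A(z)^\top(\Phi W_j\Phi^\top)\,\mathsf S_{jl}\,(\Phi U_l\tilde w)\big].$$

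The blocks $W_0,W_1$ are traceless. Expanding moments of the independent centered entries gives

$$\|\Phi w\|_{L^4}\le C\sqrt d,\qquad \|\Phi W_j\Phi^\top\|_{L^2}\le C\|W_j\|_F,\qquad \|\Phi U_l\tilde w\|_{L^4}\le C\|U_l\|_F,$$

with $C$ independent of $d$. For $|z|\le R$, the matrices $\mathsf A(z)$ and $\mathsf S_{jl}$ are bounded deterministically. Hölder's inequality yields $|\langle Z,Y_2\rangle|\le C_1d^{-1/2}\|\theta_\perp\|^2$, with $C_1$ independent of $d,n,\epsilon$.

**Step 3: Bootstrap.** Choose $d_0$ with $3C_1Td_0^{-1/2}\le1/5$. Consider the initial time interval on which $\|\theta_\perp\|\le\sigma^{3/4}$ and $z$ lies in the left side of (7).

On this interval, (11) gives the stated bound on $e$. Young's inequality and scale invariance of $\ell$ then give (8). For small $\sigma$, Step 2 gives

$$\tfrac d{dt}\|\theta_\perp\|\le3C_1d^{-1/2}\|\theta_\perp\|+C\sigma,$$

so $\|\theta_\perp\|\le C(1+t)\sigma^{4/5}$ for $t\le T\log(1/\sigma)$. These bounds strictly improve the conditions defining the interval. It therefore extends to $T\log(1/\sigma)$. ∎

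### C.4 Proof of Lemma B.4

**Step 1: The limiting Gram matrix.** At each state, relabel the actions in decreasing order of $Q$. By Assumption 2, the relabeled trajectory is independent of $(\Phi,w)$.

As $d\to\infty$, $\Phi\Phi^\top/d$ tends to a positive multiple of $I$. Before relabeling, $Q/\sqrt d$ tends in law to a vector of i.i.d. centered Gaussians. All moments stay bounded.

As $n\to\infty$ and $\epsilon\to0$, the relabeled $\hat J$ tends in probability to the stationary pair law $J$ of the greedy chain. We regard $J$ as a positive $|\mathcal S|\times|\mathcal S|$ matrix and put $M=\operatorname{diag}(J\mathbf 1)$.

Let $A_1=M+J_{\rm s}$, $A_2=M-J_{\rm s}$ and $A_3=J_{\rm a}$. The limiting greedy values are i.i.d. across states, with positive variance. Hence, for some $c_1>0$ and $c_2\ge0$,

$$\langle f_i,f_j\rangle\to\mathbb E\big[c_1\operatorname{tr}(A_i^\top A_j)+c_2(A_i\mathbf 1)^\top(A_j\mathbf 1)\big].$$

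Stationarity gives $A_2\mathbf 1=A_3\mathbf 1=0$. The quadratic forms of $A_1$ and $A_2$ are $\frac12\sum J(s,s')(q_s\pm q_{s'})^2$. Thus $A_1\succ0$, while $A_2\succeq0$ is singular and nonzero. Reversibility imposes a nontrivial polynomial equation on a 3-cycle, so $A_3\ne0$ almost surely.

The limiting Gram matrix is therefore positive definite, and in the limit

$$\langle f_1,f_2\rangle>0,\qquad \langle f_1,f_3\rangle=\langle f_2,f_3\rangle=0 .$$

Near this Gram matrix, $\ell\le\ell(0)+1$ bounds $X$ uniformly. Since $\|X\|_F^2=|z_+|^4+|z_-|^4-2\langle z_+,z_-\rangle^2$, we obtain (7).

**Step 2: The sign conditions.** Work with the limiting Gram matrix. Put $b_1=X_{11}/2$, $b_2=1-X_{22}/2$ and $Y=b_1f_1+b_2f_2$. Then

$$G_{11}=-\langle f_1,Y\rangle,\qquad G_{22}=\langle f_2,Y\rangle,\qquad \|Y\|^2=-b_1G_{11}+b_2G_{22}.$$

Suppose $X\preceq0$ and $G\preceq0$. Then $b_1\le0<b_2$, so $Y=0$. This contradicts the independence of $f_1$ and $f_2$.

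Suppose $X\succeq0$ and $G\succeq0$. Then $b_1\ge0$, and $G_{11}\ge0$ forces $b_2\le0$ because $\langle f_1,f_2\rangle>0$. Again $Y=0$. It follows that $X_{11}=0$, and hence $X_{12}=0$. Now $G$ has zero diagonal and $G_{12}=\|f_3\|^2>0$, contradicting $G\succeq0$.

Compactness of $\{\|X\|_F\le R^2\}$ gives (10), with one $\nu$ for all nearby Gram matrices.

**Step 3: The zeros.** We have $\ell=0$ exactly when $(X_{11},X_{12},X_{22})=(0,1,2)$. This says that $(\bar v^\top q)(\bar k^\top q)=(q_1+q_2)q_2$ for all $q\in\mathbb R^2$. Up to scale, the two factors can be assigned in two ways. The choice $\bar v\propto(1,1)$ is SARSA, and $\bar v\propto(0,1)$ is the twin. The determinants follow from $\det(z_+,z_-)=-\det(\bar v,\bar k)$. ∎

### C.5 Proof of Lemma B.5

Let $\psi$ be the angle between $q$ and $u$, and let $\Delta$ be the spectral gap. Then $\dot\psi\le-\Delta\sin\psi\cos\psi+\kappa'$, which is negative at $\psi=\kappa$ for small $\kappa'$. The other claims follow from continuity of the Rayleigh quotient at $u$. ∎

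## D Proof of Theorem 3.1

For each $\gamma^\circ\in[\gamma_0,1]$, apply Lemma B.2 to the twin at $\tau^\circ=(\gamma^\circ,0,0)$. The hyperplane does not depend on $\gamma^\circ$, and it contains $\tilde\theta^\dagger$ for every $\gamma$. Shrink the neighborhood of $\tau^\circ$ so that $\tilde\theta^\dagger$ stays in the ball of half the radius of $B$. A finite cover of $[\gamma_0,1]$ makes all constants uniform.

By (3), $\tilde L(\tilde\theta^\dagger)\le C(\beta+1/n)^2$. The minimizer $\tilde\theta_{\min}$ on $B$ has at most this loss, and strong convexity gives

$$\|\tilde\theta_{\min}-\tilde\theta^\dagger\|\le C(\beta+1/n). \tag{12}$$

For small $h_0$, (12) also shows that the minimizer does not depend on the member of the cover. Let $\mathfrak M^\dagger$ be its orbit in the original coordinates. Scale invariance makes its points local minima, and Lemma B.2 shows that it attracts a neighborhood. The comparison with the twin update follows from (12) and boundedness.

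The second block of $\tilde V_{\min}$ is close to $-I$, so $\mathfrak M^\dagger\ne\mathfrak M^\star$. Its loss is positive by Lemma B.1(1). Finally, $L(0)$ is bounded below by Lemma B.1(2) and continuity. ∎

## E Proof of Theorem 3.2

Take $R,\nu$ from Lemma B.4 and apply Lemma B.3 with $T=5/\nu$. This fixes $\epsilon_0$ and $d_0$. For fixed $d$ and $\epsilon$, the functions $\ell$ and $G$ converge as $n\to\infty$. Their limits $\bar\ell$ and $\bar G$ also satisfy Lemma B.4.

By (10), $H=\bar G(0)$ has one eigenvalue at least $\nu$ and one at most $-\nu$. Let $u_+$ and $u_-$ be the corresponding unit eigenvectors. For almost every $\theta_0$, we can orient them so that $\langle z_\pm(0),u_\pm\rangle>0$. Define

$$\chi=\det(u_+,u_-)\in\{\pm1\}.$$

The vectors $z_\pm(0)$ are independent centered Gaussians, so $\chi$ is a fair sign. It depends only on $\theta_0$. We show that $\chi$ determines the outcome for all sufficiently small $\sigma$.

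**Step 1: Leaving the origin.** Apply Lemma B.5 to $H$ and $-H$, with $\kappa<\pi/8$. Choose a small $r_0>0$ such that $\|G(X)-H\|\le\kappa'/2$ when $|z|\le r_0$ and $n$ is large. Lemma B.3 gives $|e|\le C_e\sigma$ for some constant $C_e$.

On bounded time intervals, $\|\theta\|=O(\sigma)$. Hence $z/\sigma$ converges there to the solution of $\dot z_\pm=\pm Hz_\pm$. So at some fixed time $t_0$, both vectors lie in their cones and $|z_\pm|\ge2C_e\sigma/\kappa'$.

Lemma B.5 then applies to both vectors until the first time $t_1$ with $|z|=r_0$. Indeed, both norms increase, which preserves $|e|\le\kappa'|z_\pm|/2$. The growth bounds give

$$c\log(1/\sigma)\le t_1-t_0\le(2/\nu)\log(1/\sigma)+O(1).$$

Let $m=|z_+||z_-|$. At $t_1$, one factor is at least $r_0/\sqrt2$ and the other is at least $c\sigma e^{\nu(t_1-t_0)/2}$. Also,

$$\ell(z)=\ell(0)-\tfrac12\big(z_+^\top G(0)z_+-z_-^\top G(0)z_-\big)+O(|z|^4).$$

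Thus, for small $r_0$ and some $b\in(0,1/2)$, at time $t_1$ we have

$$m\ge\sigma^{1-2b},\qquad \ell\le\ell(0)-\nu r_0^2/4,\qquad \operatorname{sign}\det(z_+,z_-)=\chi .$$

**Step 2: The orientation is preserved.** Fix a small $\delta>0$. Let $t_2$ be the first time after $t_1$ at which $\ell\le\delta$, or $m\le\sigma^{1-b}$, or $t=T\log(1/\sigma)$. On $[t_1,t_2]$, (8) gives

$$|\langle z_+,z_-\rangle|/m=O\big(\sigma^b\log(1/\sigma)\big)=o(1).$$

The two vectors remain nonzero and almost orthogonal, so their determinant keeps the sign $\chi$. By (8), we also have $\ell\le\ell(0)-\nu r_0^2/8$ on this interval.

**Step 3: Passing the saddles.** Write $\hat z_\pm=z_\pm/|z_\pm|$. Since $|z_\pm|\ge m/R$, (9) gives

$$\tfrac d{dt}\log m=\hat z_+^\top G\hat z_+-\hat z_-^\top G\hat z_-+O(\sigma^b). \tag{13}$$

We claim that there is $\delta'>0$ such that, for small $\sigma$, the right side is at least $\nu/2$ whenever $t\in[t_1,t_2)$ and $|\nabla\ell|\le\delta'$.

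Otherwise, pass to a limit along violating points with $\sigma\to0$ and $|\nabla\ell|\to0$. We obtain a critical point of $\bar\ell$ with $\delta\le\bar\ell<\bar\ell(0)$, together with orthonormal limiting directions $\hat z_\pm$. At this point, $\bar Gz_+=\bar Gz_-=0$. We have $\bar G\ne0$ because $\bar\ell>0$, and $z\ne0$ because $\bar\ell<\bar\ell(0)$. Hence exactly one of $z_\pm$ is nonzero.

If $z_-=0$, then $X\succeq0$ and $\hat z_+$ spans the kernel of $\bar G$. The other eigenvector is $\hat z_-$, and by (10) its eigenvalue is at most $-\nu$. The limit of (13) is therefore at least $\nu$, a contradiction. The case $z_+=0$ uses the other half of (10). This proves the claim.

By (8), the times with $|\nabla\ell|>\delta'$ have total length $O(1)$. The right side of (13) is bounded at those times. Integrating,

$$\log m(t)\ge\log m(t_1)+\tfrac\nu2(t-t_1)-O(1).$$

So $m$ never falls to $\sigma^{1-b}$. Since $m\le R^2$, we also get $t_2\le(4/\nu)\log(1/\sigma)+O(1)<T\log(1/\sigma)$. Therefore $\ell(z(t_2))\le\delta$.

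**Step 4: Convergence.** Apply Lemma B.2 at $\tau^\circ=(1,0,0)$ to SARSA and to the twin. The resulting sets $\mathcal U^\star$ and $\mathcal U^\dagger$ do not depend on $\sigma$.

For small $\delta$, the compact set $\{\bar\ell\le2\delta,\ |z|\le R\}$ splits according to the sign of $\det(z_+,z_-)$. Its negative part lies in $\mathcal U^\star$, and its positive part lies in $\mathcal U^\dagger$. Since $\|\theta_\perp\|\le\sigma^{3/4}$ and $\gamma\to1$, we have $\tilde\theta(t_2)=z(t_2)+o(1)$. So $\tilde\theta(t_2)$ lies in the set selected by $\chi$.

In $\mathcal U^\star$, the minimizer is exact SARSA, because it has zero loss. In $\mathcal U^\dagger$, its orbit is $\mathfrak M^\dagger$. The flow therefore converges to a point of $\mathfrak M^\star$ if $\chi=-1$, and of $\mathfrak M^\dagger$ if $\chi=1$. Dominated convergence over $\theta_0$ gives both probabilities.

**Step 5: The learned coefficients.** The loss and the ball $B$ around the twin are invariant under signed permutations. The unique minimizer is therefore fixed by them. It has the form

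$$\tilde V=[v_0I,v_1I,0],\qquad \tilde P\tilde w=(k_0w;k_1w;\beta g),$$

and the hyperplane forces $k_1=1$. This is (2).

The table $\rho$ is symmetric and independent of the trajectory, the features and $w$. On this subspace the loss therefore splits as

$$\tilde L=L_Q(v,k_0)+\tfrac12\mathbb E\Big\|\frac1n\sum_i\big[\beta g(v_0\phi_i+v_1\phi_{i+1})-\beta\phi_i\big]\rho_{i+1}\Big\|^2,$$

where $L_Q$ is the reward-free loss. By (12), $|\beta g|\le C(\beta+1/n)$. Stationarity thus gives $|\nabla L_Q|\le C(\beta+1/n)^2$ at the minimizer. At the exact twin, (3) gives $|\nabla L_Q|\le C/n$. Finally, $L_Q$ is uniformly strongly convex near the twin, by Lemma B.2(1) with $\beta=0$. This proves (4). ∎

## F Proof of Theorem 3.3

Put $h=1-\gamma$, and use the sup norm on tables. Until $\eta$ is fixed, constants do not depend on $\eta$, $h$ or $g$, and we assume $h\le\eta$.

**Step 1: One window.** Given the past, the next window is a Markov chain on four pairs, with all transition probabilities at least $\epsilon/8$. Let $J$ be its stationary pair law and $\zeta=\sum_{y,y'}|\hat J(y,y')-J(y,y')|$. Uniform geometric mixing gives

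$$\min J\ge c_0:=\epsilon^2/64,\qquad \mathbb E[\zeta\mid\text{past}]\le Cn^{-1/2}\le Ch^{3/2}.$$

For the current policy $\pi$, we have $J(y,y')=\frac14\pi(a|s)\pi(a'|s')+O(\eta)$. Hence $J-J^\top=O(\eta)$.

**Step 2: A recursion for the twin.** Let $g\ne0$ and $\varsigma=\operatorname{sign}g$. Define

$$D(s,a)=Q(s,a)/|g|-a-2\varsigma s/\eta .$$

Then $(Q_{i+1}+gr_{i+1})/|g|=D(y_{i+1})+a_i+a_{i+1}$. Since $a+a'$ is symmetric in the two pairs,

$$\frac1n\sum_i(\gamma\mathbf 1_{y_i}-\mathbf 1_{y_{i+1}})(a_i+a_{i+1})=O(h+\eta+\zeta).$$

The errors in (4) are $O(h^2)$, and they contribute $O(h^2(\|D\|+1/\eta))$. Using (3), one update therefore gives

$$D^+=(K-\alpha h\hat J)D+O(\eta+\zeta+h^2\|D\|),\qquad K=I+\alpha(\hat J-\hat M).$$

Let $j=\min\hat J\ge c_0-\zeta$. The matrix $K$ is stochastic, with entries at least $\alpha j$. The matrix $K-\alpha h\hat J$ is nonnegative, with row sums at most $1-\alpha hj$. Writing $\operatorname{sp}D=\max D-\min D$, we obtain

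$$\|D^+\|\le(1-\alpha hj+Ch^2)\|D\|+C(\eta+\zeta),$$

$$\operatorname{sp}D^+\le(1-\alpha j)\operatorname{sp}D+Ch\|D\|+C(\eta+\zeta).$$

**Step 3: The twin's policy.** Set $Y=(\|D\|-C_1\eta/h)_+$ and $Y'=(\operatorname{sp}D-C_2\eta)_+$. Choose $C_1$ large, and then $C_2$ large. For small $h$, the bound $j\ge c_0-\zeta$ absorbs the terms in $\eta$ and leaves

$$Y^+\le(1-\alpha hj+Ch^2)Y+C\zeta,\qquad (Y')^+\le(1-\alpha j)Y'+ChY+C\zeta .$$

Taking conditional expectations and iterating gives $\limsup_t\mathbb EY\le C\sqrt h$, and then $\limsup_t\mathbb EY'\le Ch^{3/2}$.

Fix $\eta=\min\{1/2,1/C_2\}$. If $Y'<1$, then $\operatorname{sp}D<2$, so $Q(s,1)>Q(s,-1)$ at both states. Markov's inequality proves part 2.

**Step 4: SARSA.** The $\epsilon$-greedy Bellman operator

$$\mathcal TQ(s,a)=(\varsigma-2)a+\gamma\sum_{s'}p(s'|s,a)\Big[(1-\epsilon)\max_{a'}Q(s',a')+\frac\epsilon2\sum_{a'}Q(s',a')\Big]$$

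is a $\gamma$-contraction. Its fixed point is $Q^\epsilon(s,a)=(\varsigma-2)a+\gamma(2-\varsigma)(1-\epsilon)/h$. The TD errors at $Q^\epsilon$ are bounded uniformly in $h$. Hence

$$Q^+=Q+\alpha\operatorname{diag}(J\mathbf 1)(\mathcal TQ-Q)+O\big(\zeta(1+\|Q-Q^\epsilon\|)\big),$$

and so

$$\|Q^+-Q^\epsilon\|\le(1-\alpha c_0h+C\zeta)\|Q-Q^\epsilon\|+C\zeta .$$

For small $h$, this gives $\limsup_t\mathbb E\|Q-Q^\epsilon\|\le C\sqrt h$. The greedy policy is optimal whenever $\|Q-Q^\epsilon\|<1$, which proves part 1. ∎

## G Proof of Theorem 3.4

**Step 1: The limiting landscape.** For $n=1$, the function $\ell$ does not depend on $\sigma$. It is a quadratic form in $vk^\top-v^\star k^{\star\top}$, where $v^\star=(1,0)$ and $k^\star=(-1,1)$. As in Appendix C.4, when $d\to\infty$ and $\epsilon\to0$ it converges to a positive multiple of

$$\|v_0k-k^\star\|_\Gamma^2+v_1^2\|k\|_\Gamma^2+c(v_0+v_1)^2(k_0+k_1)^2 .$$

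Here $\|k\|_\Gamma^2=k^\top\Gamma k$, with $\Gamma=\mathbb E[qq^\top1\{y_0\ne y_1\}]\succ0$ and $q$ the limit of $(Q_0,Q_1)/\sqrt d$. The last term comes from $y_0=y_1$, and $c\ge0$. This quadratic form is positive definite, so (7) holds uniformly near the limit.

Consider a critical point of the limit whose value is below the value at the origin. Then $v$ and $k$ are nonzero, and the function is strictly convex in $k$. The choice $k=v_0k^\star/|v|^2$ minimizes the first two terms and annihilates the third, so it must be the value of $k$. The derivative in $v_1$ now forces $v_1=0$. The point is therefore a zero.

**Step 2: Leaving the origin.** The degree-two part of the limit is a negative multiple of $v_0k^\top\Gamma k^\star$. Near the limit, $-\nabla^2\ell(0)$ thus has a simple top eigenvalue at least some $\nu>0$, with a uniform gap. Apply Lemma B.3 with $T=3/\nu$.

Apply the cone argument of Step 1 in Appendix E to the whole vector $z$. For almost every $\theta_0$, it shows that $\ell\le\ell(0)-c_1$ by time $(2/\nu)\log(1/\sigma)+O(1)$. The constant $c_1>0$ depends only on the limiting form.

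**Step 3: Convergence.** The zero orbit of $\ell$ is the same for all nearby forms. In a fixed neighborhood of its part in $\{|z|\le R\}$, strong convexity on a transversal hyperplane excludes other critical points. Outside that neighborhood, Step 1 and compactness exclude critical points in $\{|z|\le R,\ \ell\le\ell(0)-c_1/2\}$, once $d$ is large and $\epsilon$ is small.

For any fixed $\delta>0$, (8) now gives $\ell\le\delta$ after a bounded additional time. As in Step 4 of Appendix E, $\tilde\theta$ enters the set $\mathcal U$ of Lemma B.2, applied to SARSA at $\tau^\circ=(1,0,1)$. The flow converges to a point of $\mathfrak M^\star$, and dominated convergence completes the proof. ∎

## H Verification of the Richness Conditions

Let $\mathbf R=\alpha^{-1}V^\star\hat\Sigma$ and $\mathbf b=\hat\Sigma P^\star\tilde w$. Liang and Lai require five properties of the training prompts. Under Assumption 2, all five hold for every finite $n$.

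1. **Boundedness** is immediate.
2. **$\mathbb E[\tilde w\tilde w^\top]\succ0$** holds because $w$ has a density.
3. **$\mathbb E[\mathbf R^\top\mathbf R\mid w]\succeq\kappa_RI$ for some $\kappa_R>0$, uniformly in $w$.** Each trajectory has at least $\epsilon^{n+1}$ times its probability under the uniform policy. Under that policy, the matrix does not depend on $w$. It is positive definite by Lemma B.1(1) with $W=0$.
4. **$\mathbb E[\mathbf b\mathbf b^\top]\succ0$** follows from Lemma B.1(1) with $U=0$.
5. **The $L^2$ correlation of $\mathbf RU\tilde w$ and $W\mathbf b$ is bounded away from $-1$ over directions normal to $\mathfrak M^\star$.** Such directions satisfy $\langle U,P^\star\rangle\langle W,V^\star\rangle\ge0$. Normalizing $U$ and $W$ separately preserves this inequality and the correlation, and gives a compact set. By Lemma B.1(1), correlation $-1$ would force $(W,U)=(cV^\star,-c'P^\star)$ with $cc'>0$, which violates the inequality. ∎
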